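# Estimating generic network autoregressive models of any lag order from two time-steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised network autoregressive (GNAR) models suit large networks with short time series, but fitting $p$ lags by regression takes at least $p+1$ time-steps. We show that two consecutive time-steps can suffice for every $p$. We consider zero-mean stationary processes on a known network, under the usual absolute-sum condition on the coefficients. For the one-stage global-$\alpha$ model with equal weights and generic coefficients, the lag-zero and lag-one covariances determine the model on every connected network of diameter at least $2p$. On connected bounded-degree networks with $d$ nodes, and under a root-separation condition, a least-squares estimator has error at most $e^{O(p)}/\sqrt d$. Neither the power of $d$ nor the exponential growth in $p$ can be improved. For the community-$\alpha$ model with higher stages and asymmetric interactions, generic coefficients can be estimated at rate $n^{-1/2}$ when each network term occurs on $n$ disjoint configurations of four or five nodes. This result assumes independently perturbed weights, bounded degrees and, beyond stage one, polynomial growth of the network. For Gaussian processes one time-step does not suffice.

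*Keywords:* network time series, short panels, identifiability, finite sample bounds, community interactions, Yule–Walker equations.

## 1 Introduction

Longitudinal networks often have many nodes and few time-steps. Network autoregressions cope with this by sharing coefficients across nodes; see Zhu et al. (2017) and Knight et al. (2020). Later developments include Yin et al. (2023) for node-specific coefficients and Chen et al. (2023) for latent communities. Nason, Salnikov and Cortina-Borja (2025), hereafter NSC, introduce the community-$\alpha$ GNAR model, in which known communities have their own lag orders and may interact asymmetrically.

NSC argue that dimension can be an asset, and fit their model to twelve presidential elections on fifty-one nodes. However, for a realisation of length $T$ their effective sample size is proportional to $T-p$. The shortness of the series is one of their reasons for leaving out an apparent effect at lag five.

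We ask how far dimension can replace time: *can we estimate a lag that is longer than the observed series?* When $T\le p$, no response is observed together with all of its predictors, and the design matrix has no rows. Nevertheless, shocks take time to cross a network, so covariances between nodes carry information about the past. We show that this information generically determines every coefficient.

### 1.1 Contribution and paper structure

Section 2 treats identification. For the one-stage global-$\alpha$ model with equal weights and generic coefficients, it gives an explicit formula that recovers the unobserved autocovariances from those at lags zero and one. It ends with a comparison with earlier work.

Section 3 proposes an estimator and gives two finite-sample bounds. The first keeps equal weights and estimates the within-community coefficients of a one-stage model. The second estimates all coefficients of the community-$\alpha$ model, for randomly perturbed weights. Lower bounds then show that two time-steps are needed, that exceptional coefficients exist, and that the number of nodes must grow exponentially with the number of lags. Section 4 returns to the election network. All proofs are in the appendices.

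### 1.2 Review of GNAR models

Let $\mathcal G$ be an undirected graph on $d$ nodes, partitioned into known communities $K_1,\dots,K_C$ of sizes $d_c$. Let $\mathcal N_r(i)$ be the set of nodes at distance $r$ from $i$. The weights are known and static, and have the form
$$w_{ij}=m_{ij}/|\mathcal N_r(i)|,\qquad j\in\mathcal N_r(i),\quad m_{ij}\in[0,1].$$
The default *equal weights* have all multipliers $m_{ij}=1$. For $i\in K_c$ the community-$\alpha$ model is
$$X_{i,t}=\sum_{k=1}^{p_c}\Big\{\alpha_{k,c}X_{i,t-k}+\sum_{r=1}^{s_k(c)}\Big(\beta_{k,r,c}Z^{r,c}_{i,t-k}+\sum_{c'\in\mathcal I_c}\gamma_{k,r,c:c'}Z^{r,c'}_{i,t-k}\Big)\Big\}+u_{i,t},\tag{1}$$
where $Z^{r,c'}_{i,t}=\sum_{j\in\mathcal N_r(i)\cap K_{c'}}w_{ij}X_{j,t}$ and $\mathcal I_c$ lists the other communities that affect $K_c$. The $u_{i,t}$ are independent and identically distributed with mean zero and variance $\sigma^2$. We take $p=\max_cp_c\ge2$.

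The vector $\theta$ collects the coefficients and $\sigma^2$. Fix $\rho\in(0,1)$ and $\kappa\ge2$. The parameter space $\Theta$ consists of those $\theta$ with $\sigma^2\in[1/\kappa,\kappa]$ and
$$\sum_{k}\Big\{|\alpha_{k,c}|+\sum_r\Big(|\beta_{k,r,c}|+\sum_{c'\in\mathcal I_c}|\gamma_{k,r,c:c'}|\Big)\Big\}\le\rho\quad\text{for all }c.\tag{2}$$
This is the stationarity condition of NSC with a margin. Throughout, $\boldsymbol X_t$ is the stationary solution and $\boldsymbol\Gamma_h=E(\boldsymbol X_{t+h}\boldsymbol X_t^\top)$.

The *one-stage global-$\alpha$ model* has $C=1$ and all $s_k=1$. With $\mathbf W$ the matrix of stage-one weights, it reads
$$\boldsymbol X_t=\sum_{k=1}^p(\alpha_k\mathbf I+\beta_k\mathbf W)\boldsymbol X_{t-k}+\boldsymbol u_t.\tag{3}$$
We write $\Theta_p$ for its parameter space.

## 2 Identification from two time-steps

### 2.1 Equal weights

For model (3), put
$$a(z)=1-\sum_k\alpha_kz^k,\qquad b(z)=\sum_k\beta_kz^k,\qquad\phi_\lambda=a-\lambda b.$$
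For $\lambda\in[-1,1]$, let $g_h(\lambda)$ be the lag-$h$ autocovariance of the scalar autoregression with polynomial $\phi_\lambda$ and innovation variance $\sigma^2$. If $y^\top\mathbf W=\lambda y^\top$, then $y^\top\boldsymbol X_t/\|y\|_2$ is such a process, so
$$y^\top\boldsymbol\Gamma_hy=\|y\|_2^2\,g_h(\lambda).\tag{4}$$
Two time-steps therefore reveal $g_0$ and $g_1$ at the eigenvalues of $\mathbf W$.

The Yule–Walker equations for $g=(g_0,\dots,g_p)^\top$ are $\mathbf M(\lambda)g=\sigma^2e_0$, where $e_0,\dots,e_p$ is the standard basis and
$$[\mathbf M(\lambda)v]_h=v_h-\sum_{k=1}^p(\alpha_k+\lambda\beta_k)v_{|h-k|},\qquad0\le h\le p.$$
Hence $g_h$ is a rational function of $\lambda$, with denominator $D(\lambda)=\det\mathbf M(\lambda)$ of degree at most $p+1$.

We call $\theta\in\Theta_p$ *separated* if $D$ has $p+1$ distinct complex roots $\lambda_0,\dots,\lambda_p$. For $R\ge1$, we call it *$R$-separated* if, in addition,
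$$|\lambda_j|\le R\quad\text{and}\quad\prod_{l\ne j}|\lambda_j-\lambda_l|\ge R^{-p}\quad\text{for all }j.$$
Every separated $\theta$ is $R$-separated for some $R$. Let $\mathcal T_h$ be the Chebyshev polynomial with $\mathcal T_h(\cos\omega)=\cos h\omega$.

**Theorem 1.** *Let $\theta\in\Theta_p$ be separated.*

*(a) There are complex numbers $x_j$ and $\mu_j\neq0$ such that*
$$g_h(\lambda)=\sum_{j=0}^p\frac{\mu_j\,\mathcal T_h(x_j)}{\lambda-\lambda_j},\qquad0\le h\le p.\tag{5}$$

*(b) Consider model (3) with equal weights, on any network with a connected component of diameter at least $2p$. If $\tilde\theta\in\Theta_p$, separated or not, gives the same $\boldsymbol\Gamma_0$ and $\boldsymbol\Gamma_1$ as $\theta$, then $\tilde\theta=\theta$.*

Formula (5) explains the number two. The function $g_0$ gives the $\lambda_j$ and $\mu_j$, and $g_1$ then gives the $x_j$. These determine the remaining autocovariances.

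For example, let $p=2$ and $f_k=\alpha_k+\lambda\beta_k$. Then $D=(1+f_2)(1-f_1-f_2)(1+f_1-f_2)$, and at its three roots $x_j$ equals $f_1/2$, $1$ and $-1$ respectively.

### 2.2 Communities, interactions and higher stages

In model (1) the lag matrices need not commute, so (4) is lost. We use variation in the weights instead.

A *channel* is a triple $(r,c,c')$ such that $K_{c'}$ enters the equations of $K_c$ at stage $r$, with $c'=c$ allowed. Its polynomial $b_{r,c,c'}(z)$ is $\sum_k\beta_{k,r,c}z^k$ if $c'=c$, and $\sum_k\gamma_{k,r,c:c'}z^k$ otherwise. Assume $s_1(c)\ge1$ for all $c$, and put
$$a_c(z)=1-\sum_k\alpha_{k,c}z^k,\qquad H_c=b_{1,c,c}/a_c.$$
Thus $H_c$ is the transfer function of one edge inside $K_c$. We call $\theta$ *simple* if, for every $c$, all but finitely many points $z$ of the unit circle have a value $H_c(z)$ that is taken nowhere else on the circle. This places no restriction on the interactions or the higher stages.

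A *probe* for the channel $(r,c,c')$ consists of a path $j_0,j_1,j_2,j_3$ on four distinct nodes of $K_{c'}$. Unless the channel is $(1,c,c)$, it also has a fifth node $i\in K_c$ at distance $r$ from $j_1$. The size of a probe does not depend on $p$.

Both conditions on $\theta$ are generic.

**Proposition 1.**

*(a) There are $R_0$ and $\epsilon_0>0$, depending only on $\rho$, with the following property for every $p$. If the coefficients of $\theta\in\Theta_p$ lie within $\ell_1$-distance $\epsilon_0/p^2$ of the point with $\alpha_1=\beta_p=\rho/3$ and all other coefficients zero, then $\theta$ is $R_0$-separated.*

*(b) The points of $\Theta_p$ that are not separated lie in the zero set of a non-zero polynomial. The same holds for the points of $\Theta$ that are not simple.*

### 2.3 Comparison with other methods

The estimators of Zhu et al. (2017), Knight et al. (2020), Yin et al. (2023) and NSC regress on observed lags, so they need $T\ge p+1$.

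The closest work with $T\le p$ concerns discrete Lyapunov models, in which a VAR(1) process is identified from its law at one time. Young et al. (2019) treat Gaussian noise of known covariance under sign and sparsity restrictions. Liu (2025) studies identification of the graph. Recke et al. (2026) use higher cumulants of non-Gaussian noise. These authors allow a separate coefficient on every edge, but only one lag. Table 1 summarises the differences. We know of no earlier result that estimates a network autoregression of arbitrary order from a number of time-steps that does not grow with that order.

**Table 1.** Data requirements of the three approaches.

| Approach | Time-steps | Lag order | Input |
|---|---|---|---|
| Conditional least squares | at least $p+1$ | any | one realisation |
| Discrete Lyapunov models | 1 | 1 | the stationary law, or independent copies |
| This paper | 2 | any | one realisation |

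Several ingredients are known. The reduction (4) to scalar processes is used by Isufi et al. (2019). Mlikota (2022) uses a reduction of this kind for long series observed at a coarser frequency than their dynamics. The link between singular Yule–Walker systems and reciprocal roots belongs to classical stability theory; see Jury (1964). Dynamical sampling (Aldroubi et al., 2013) makes the opposite exchange to ours, using more times to make up for fewer sites.

## 3 Estimation from two time-steps

### 3.1 Least-squares estimation from covariances

For a set of nodes $\mathcal A$, let $\boldsymbol x=(X_{i,t}:i\in\mathcal A,\ t=1,2)$. Given a model $\boldsymbol\Sigma(\theta)$ for its covariance, we use a measurable minimiser
$$\hat\theta\in\operatorname*{argmin}_{\theta}\|\boldsymbol x\boldsymbol x^\top-\boldsymbol\Sigma(\theta)\|_F^2.\tag{6}$$
The minimum is taken over the whole parameter space, including points that are not separated or simple. There are two versions.

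- The *community estimator* takes $\mathcal A=K_c$ and minimises over $\Theta_{p_c}$. It computes $\boldsymbol\Sigma$ from (3), with $\mathbf W$ restricted to $K_c$ and not renormalised. Its target $\theta_c$ consists of the $\alpha_{k,c}$, the $\beta_{k,1,c}$ and $\sigma^2$.
- The *full estimator* takes $\mathcal A$ to be a union of probes, computes $\boldsymbol\Sigma$ from (1), and minimises over $\Theta$.

### 3.2 Finite-sample error bounds

**Assumptions 1.**

1. *The innovations satisfy $E\exp(zu_{i,t})\le\exp(\kappa z^2/2)$ for all real $z$.*
2. *All degrees are at most $\Delta$, where $\Delta\ge2$.*
3. *If the model uses a stage beyond the first, then every ball of radius $l\ge1$ has at most $\kappa l^\kappa$ nodes.*

Assumption A.1 is the sub-Gaussian condition of NSC. Assumptions A.2 and A.3 keep the covariance matrices bounded in operator norm. Lattices satisfy both for suitable $\Delta$ and $\kappa$.

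**Theorem 2.** *Let Assumptions 1 hold, and let model (1) have equal weights and use stage one only. Suppose that $K_c$ induces a connected subgraph, that it has order $(p_c,[1,\dots,1])$ with $p_c\ge2$, and that $\theta_c$ is $R$-separated. Let $\partial_c$ be the number of nodes of $K_c$ with a neighbour in a community listed in $\mathcal I_c$. Then, for every $\eta\ge1$, the community estimator satisfies*
$$\|\hat\theta_c-\theta_c\|_1\le\Lambda^{p_c}\big\{(\eta/d_c)^{1/2}+\partial_c/d_c\big\}$$
*with probability at least $1-e^{-\eta}$. The constant $\Lambda$ depends only on $\rho,\kappa,\Delta$ and $R$.*

For the global-$\alpha$ model, $\partial_c=0$. For a region of a map with $\partial_c=O(\sqrt{d_c})$, unknown interactions do not change the rate. The next result estimates the interactions as well.

**Theorem 3.** *Let Assumptions 1 hold. Fix a model order for (1) with $s_1(c)\ge1$ for all $c$, and a compact set $\Theta_0\subset\Theta$ of simple parameters. Suppose that each channel has $n$ node-disjoint probes, and let $\mathcal A$ be the union of all these probes. Draw the multipliers $m_{ij}$ independently over ordered pairs from a law on $[0,1]$ with infinite support.*

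*Then, with probability at least $1-\Lambda e^{-n/\Lambda}$, the weights have both of the following properties.*

*(a) For all $\theta\in\Theta_0$ and $\tilde\theta\in\Theta$,*
$$\|\boldsymbol\Sigma(\tilde\theta)-\boldsymbol\Sigma(\theta)\|_F^2\ge n\|\tilde\theta-\theta\|_1^2/\Lambda.$$

*(b) For every true $\theta\in\Theta_0$ and every $\eta\ge1$, the full estimator satisfies $\|\hat\theta-\theta\|_1\le\Lambda(\eta/n)^{1/2}$ with probability at least $1-e^{-\eta}$, given the weights.*

*The constant $\Lambda$ depends only on the model order, $\rho,\kappa,\Delta,\Theta_0$ and the law of the multipliers.*

**Remark 1.** The multipliers may be uniform on $[1-\epsilon,1]$ for any fixed $\epsilon\in(0,1)$, so the weights can be arbitrarily close to equal weights. They are not renormalised to sum to one. A simple $\theta$ may have zero coefficients at its last lags, so Theorem 3 needs only an upper bound on the lag orders.

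### 3.3 Lower bounds

**Theorem 4.** *Let the innovations be Gaussian. In (b) and (c), consider model (3) with equal weights on a network whose nodes all have the same positive degree.*

*(a) In model (1), changing the sign of every odd-lag coefficient leaves the law of $\boldsymbol X_1$ unchanged.*

*(b) If $\theta$ is interior to $\Theta_p$ and $\beta_p=0$, then a non-constant curve of parameters through $\theta$ gives the same law of $(\boldsymbol X_1,\dots,\boldsymbol X_p)$.*

*(c) Take any closed $\ell_1$-ball of radius $\epsilon$ in $\Theta_p$, and any estimator based on $T$ consecutive time-steps. For some $\theta$ in the ball, with probability at least $1/4$,*
$$\|\hat\theta-\theta\|_1\ge\min\Big\{\epsilon,\ \frac{\rho^{-p/(2T)}}{\Lambda T\sqrt d}\Big\},$$
*where $\Lambda$ depends only on $\rho$ and $\kappa$.*

*(d) In model (1) under Assumptions 1, suppose that some channel enters the equations of at most $n'$ nodes. Then, for $T=2$ and balls in $\Theta$, the conclusion of (c) holds with the bound $\min\{\epsilon,1/(\Lambda\sqrt{n'})\}$. Here $\Lambda$ may also depend on $\Delta$ and the largest stage.*

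Part (b) shows that Theorem 1 must exclude some parameters. On these networks the number of time-steps needed jumps from two to $p+1$ when the last network coefficient vanishes. Part (d) shows that the rate in Theorem 3 is optimal when $n'=O(n)$ and $\Theta_0$ has an interior point. Part (c) gives the price of replacing time by dimension.

**Corollary 1.** *Consider the Gaussian model (3) with equal weights, on a connected network whose nodes all have degree $\Delta\ge2$. Fix $R\ge R_0$. Let $\mathcal R(p,d)$ be the minimax expected $\ell_1$-error from two consecutive time-steps, over all $R$-separated $\theta\in\Theta_p$. Then*
$$\Lambda^{-1}\min\{p^{-2},\ \rho^{-p/4}d^{-1/2}\}\le\mathcal R(p,d)\le\Lambda^pd^{-1/2},$$
*where $\Lambda$ depends only on $\rho,\kappa,\Delta$ and $R$.*

Thus two time-steps give consistent estimates over this class even when $p$ grows like a small multiple of $\log d$. An accuracy much finer than $p^{-2}$ requires exponentially many nodes.

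## 4 Implications for presidential elections in the USA

NSC report that the longest shortest path in their network of states has length eleven. Theorem 1(b) therefore covers $p\le5$, which reaches the lag-five effect in their R-Corbit plot. For a separated global-$\alpha$ model of that order, the covariance of two consecutive elections determines all twenty years of memory. This is a statement about identification, since our error bounds are uninformative with fifty-one nodes.

The order $(2,[1,0])$ that NSC select has no network term at its last lag. By Theorem 4(b), its Gaussian global-$\alpha$ version needs three time-steps when all degrees and weights are equal. However, every parameter of this order with all $\beta_{1,1,c}\ne0$ is simple (see Appendix A). Theorem 3 therefore restores estimation from two time-steps on large networks with perturbed weights and enough probes. The fitted values in NSC do not satisfy (2), and we make no claim about them.

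## 5 Conclusion

In the settings of Theorems 1–3, the length of a stationary network time series places no limit on the lags that can be identified. Two time-steps suffice for generic coefficients. For the one-stage model with equal weights and $R$-separated coefficients, the cost is a number of nodes exponential in the lag order.

The results rely on stationarity, a known mean and independent innovations of common variance. The criterion (6) is not convex, and we have not given an efficient algorithm for minimising it. The constant in Theorem 3 comes from a compactness argument and is not explicit. We have not shown that interactions or higher stages can be recovered when the weights are exactly equal or exactly normalised.

## Supplementary Material

- **Appendix A:** Proof of Proposition 1 (generic parameters).
- **Appendix B:** Proof of Theorem 1 (identification).
- **Appendix C:** Proof of Theorem 2 (equal weights).
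- **Appendix D:** Proof of Theorem 3 (interactions and higher stages).
- **Appendix E:** Proofs of Theorem 4 and Corollary 1 (lower bounds).

## Appendix A: Generic parameters

In all appendices, $\Lambda$ may change from line to line, $\imath^2=-1$, and $\oint$ denotes the average over the unit circle $|z|=1$.

*Proof of Proposition 1(a).* Put $t=\rho/3$. For small $\epsilon_0$ we have $a(e^{\imath\omega})/b(e^{\imath\omega})=e^{-\imath p\omega}A(\omega)$, where
$$A(\omega)=t^{-1}(1-te^{\imath\omega})+O(\epsilon_0/p^2)$$
and the implied constant depends only on $\rho$. So we may assume $|A|\le2/t$ and $|\arg A|\le\pi/4$. Also $\arg A=0$ at $\omega=0$ and $\omega=\pi$.

By continuity there are $\omega_j\in[0,\pi]$ with $p\omega_j-\arg A(\omega_j)=j\pi$, for $0\le j\le p$. They satisfy $|\omega_j-\omega_l|\ge\pi|j-l|/(2p)$. Put $\lambda_j=(-1)^j|A(\omega_j)|$. Then $\phi_{\lambda_j}(e^{\pm\imath\omega_j})=0$, so $(\cos h\omega_j)_{h=0}^p$ is a null vector of $\mathbf M(\lambda_j)$ and $D(\lambda_j)=0$.

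On $[0,\pi]$ we have $|\cos\omega-\cos\omega'|\ge2(\omega-\omega')^2/\pi^2$. Since $|1-te^{\imath\omega}|^2=1+t^2-2t\cos\omega$, it follows for $j\ne l$ and small $\epsilon_0$ that
$$|\lambda_j-\lambda_l|\ge\tfrac12|\cos\omega_j-\cos\omega_l|-O(\epsilon_0/p^2)\ge\frac{(j-l)^2}{8p^2}.$$
Finally, $j!\,(p-j)!\ge\{p/(2e)\}^p$. So $R_0=\max(32e^2,6/\rho)$ works. ∎

*Proof of Proposition 1(b).* A parameter is separated exactly when the coefficient of $\lambda^{p+1}$ in $D$ and the discriminant of $D$ are both non-zero. Their product is a polynomial in $\theta$, and it is non-zero by (a).

For simplicity of $\theta$, fix $c$ and write $a=a_c$ and $b=b_{1,c,c}$. Define the polynomials
$$B(z,z')=\frac{b(z)a(z')-a(z)b(z')}{z-z'},\qquad B^*(z,z')=(zz')^{p-1}B(1/z,1/z').$$
Suppose $z\ne z'$ lie on the circle and $H_c(z)=H_c(z')$. Then $B(z,z')=0$, and conjugation gives $B^*(z,z')=0$. So $z$ is a root of the resultant of $B$ and $B^*$ in $z'$, formed with both degrees equal to $p-1$.

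This resultant is a polynomial in $z$ and $\theta$. It has finitely many roots $z$ whenever its value at $z=1$ is non-zero. That value is non-zero for $a=1$ and $b=\beta z$ with $\beta\ne0$, since then $B=\beta$ and $B^*=\beta(zz')^{p-1}$. Taking the product over $c$ finishes the proof. ∎

For the order $(2,[1,0])$ we have $B=\beta_{1,1,c}(1+\alpha_{2,c}zz')$. This has no zero with $|z|=|z'|=1$ when $\beta_{1,1,c}\ne0$, which proves the claim in Section 4.

## Appendix B: Recovering the unobserved autocovariances

Write $A\lesssim A'$ for $A\le\Lambda^pA'$, where $\Lambda$ depends only on $\rho,\kappa$ and $R$. For a function $P$ of $\lambda$, let $\|P\|=\sup_{[-1,1]}|P|$.

Put $N(\lambda)=\sigma^2\{\operatorname{adj}\mathbf M(\lambda)\}e_0$, so that $g_h=N_h/D$ and $\deg N_h\le p$. Below row zero, the last column of $\mathbf M$ is $(0,\dots,0,1)^\top$. Hence $\deg N_h\le p-1$ for $h<p$, and in particular for $h=0,1$.

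For $\lambda\in[-1,1]$, the absolute row sums of $\mathbf M-\mathbf I$ are at most $\rho$. So on this interval, for every $\theta\in\Theta_p$,
$$(1-\rho)^{p+1}\le|D|\le2^{p+1},\qquad|g_h|\le\kappa/(1-\rho),\qquad|N_h|\lesssim1.\tag{B.1}$$

### B.1 The partial fraction formula

**Lemma 1.** *If $\theta$ is $R$-separated, then (5) holds with $|x_j|\le R$ and $|\mu_j|\gtrsim1$.*

*Proof.* Fix $j$ and write $\phi=\phi_{\lambda_j}=\sum_{k=0}^p\phi_kz^k$, so that $\phi_0=1$. Since $\lambda_j$ is a simple root of $D$, the kernel of $\mathbf M(\lambda_j)$ is spanned by one vector $v$.

*The kernel.* Extend $v$ to $h>p$ by the recursion $\sum_k\phi_kv_{h-k}=0$, and put $v_{-h}=v_h$. Then $E_h=\sum_k\phi_kv_{h-k}$ vanishes for $h\ge0$. The sequence
$$\sum_k\phi_kE_{h+k}=\sum_{k,l}\phi_k\phi_lv_{h+k-l}$$
is even in $h$ and vanishes for $h\ge0$, so it vanishes everywhere. Downward induction gives $E_h=0$ for all $h$.

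The kernel is therefore the space of even two-sided solutions of the recursion. This space is preserved by $v_h\mapsto(v_{h+1}+v_{h-1})/2$. As it is one-dimensional, $v_{h+1}+v_{h-1}=2x_jv_h$ for some $x_j$. After scaling, $v_h=\mathcal T_h(x_j)$.

Since $\mathbf MN=\sigma^2De_0$, the vector $N(\lambda_j)$ is a multiple of $v$. The partial fraction expansion of $N/D$ now gives (5).

*The size of $x_j$.* Write $x_j=(\zeta+\zeta^{-1})/2$. The recursion says that $\zeta^h\phi(1/\zeta)+\zeta^{-h}\phi(\zeta)=0$ for all $h$. So $\phi(\zeta)=\phi(1/\zeta)=0$, including when $\zeta=\pm1$. Since $\sum_{k\ge1}|\phi_k|\le R$, every root of $\phi$ has modulus at least $1/R$. Hence $|\zeta|^{\pm1}\le R$, which gives $|x_j|\le R$ and $|v_h|\le R^p$ for $h\le p$.

*The size of $\mu_j$.* Factor $\phi=(1-z/\zeta)U=(1-\zeta z)V$. For any $w\in\mathbb C^{p+1}$, define the symmetric bilinear form $\langle F,G\rangle=\sum_{h,k}F_hG_kw_{|h-k|}$ on polynomials of degree at most $p$. Because $\langle zV,zU\rangle=\langle V,U\rangle$,
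$$\langle\phi,V\rangle=\langle U,V\rangle-\zeta^{-1}\langle zU,V\rangle,\qquad\langle\phi,zU\rangle=\langle zU,V\rangle-\zeta\langle U,V\rangle.$$
Let $y$ be the coefficient vector of $V+\zeta^{-1}zU$. Then $y^\top\mathbf M(\lambda_j)w=\langle\phi,V+\zeta^{-1}zU\rangle=0$ for every $w$. Also $y_0=1$, and expanding the quotients $U$ and $V$ as power series gives $\|y\|_1\lesssim1$.

The derivative $\mathbf M'$ is a constant matrix with absolute row sums at most one, and
$$\sigma^2=y^\top\mathbf M(\lambda)g(\lambda)=(\lambda-\lambda_j)\,y^\top\mathbf M'g(\lambda).$$
Letting $\lambda\to\lambda_j$ gives $\sigma^2=\mu_j\,y^\top\mathbf M'v$. Hence $|\mu_j|\gtrsim1$. ∎

We need one consequence that holds for *every* $\theta\in\Theta_p$. For $1\le h\le p-1$,
$$N_0(N_{h+1}+N_{h-1})-2N_1N_h=DQ_h,\tag{B.2}$$
where $Q_h$ is a polynomial of degree at most $p$ with $\|Q_h\|\lesssim1$.

For separated $\theta$, the left side vanishes at every $\lambda_j$ by (5), so it is divisible by $D$. Separated points are dense by Proposition 1. By (B.1), the quotient is bounded as stated and depends continuously on $\theta$ in the norm $\|\cdot\|$. It therefore remains a polynomial of degree at most $p$ in the limit.

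### B.2 Stability of the reconstruction

**Lemma 2.** *Let $\theta$ be $R$-separated and let $\tilde\theta\in\Theta_p$. For $h=0,1$, put $P_h=N_h\tilde D-\tilde N_hD$. Then $\deg P_h\le2p$ and*
$$\|\tilde\theta-\theta\|_1\lesssim\delta:=\|P_0\|+\|P_1\|.$$

*Proof.* The degree bound follows from $\deg N_h,\deg\tilde N_h\le p-1$. We use three facts.

- If $\deg P\le2p$, then $|P(\lambda_j)|\le(2R+1)^{2p}\|P\|$, by Bernstein's inequality for the growth of a polynomial off $[-1,1]$.
- If $\deg P\le p$, then $\|P\|\lesssim\max_j|P(\lambda_j)|$, by Lagrange interpolation.
- The leading coefficient of $D$ has modulus at least $|D(0)|R^{-p-1}$. So $|N_0(\lambda_j)|=|\mu_jD'(\lambda_j)|\gtrsim1$.

The $\ell_1$-diameter of $\Theta_p$ is at most $2+\kappa$. We may therefore assume $\delta\le\Lambda_1^{-p}$ for a constant $\Lambda_1$ as large as we wish.

*Step 1: the denominator.* Write $\tilde D=\xi D+E$, with $\xi$ a scalar and $\deg E\le p$. Then $E(\lambda_j)=P_0(\lambda_j)/N_0(\lambda_j)$, so $\|E\|\lesssim\delta$. Evaluating at zero and using (B.1) gives $1\lesssim|\xi|\lesssim1$.

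*Step 2: lags zero and one.* Put $F_h=\tilde N_h-\xi N_h$. For $h=0,1$ we have $DF_h=N_hE-P_h$, so $\|F_h\|\lesssim\delta$. It follows that $|\tilde N_0(\lambda_j)|\gtrsim1$. The ratio $\tilde x_j=\tilde N_1(\lambda_j)/\tilde N_0(\lambda_j)$ then satisfies
$$|\tilde x_j-x_j|=\frac{|F_1(\lambda_j)-x_jF_0(\lambda_j)|}{|\tilde N_0(\lambda_j)|}\lesssim\delta.$$
In particular $|\tilde x_j|\le R+1$.

*Step 3: the remaining lags.* Evaluate (B.2) for $\tilde\theta$ at $\lambda_j$, and use $N_{h+1}+N_{h-1}=2x_jN_h$ there. At $\lambda_j$ this gives
$$F_{h+1}=2\tilde x_jF_h-F_{h-1}+2\xi(\tilde x_j-x_j)N_h+E\tilde Q_h/\tilde N_0.$$
The last two terms are at most $\Lambda^p\delta$ in modulus, uniformly in $h$ and $j$. Induction gives $|F_h(\lambda_j)|\le(2R+4)^h\Lambda^p\delta$. Hence $\|F_h\|\lesssim\delta$ for all $h\le p$. Since $\tilde g_h-g_h=(F_h-g_hE)/\tilde D$, we also have $\|\tilde g_h-g_h\|\lesssim\delta$.

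*Step 4: the coefficients.* For $\lambda\in\{0,1\}$, the vector $(\alpha_k+\lambda\beta_k)_{k=1}^p$ solves the linear system with matrix $(g_{|h-k|})_{h,k=1}^p$ and right side $(g_h)_{h=1}^p$. The least eigenvalue of this matrix is at least $\min_{|z|=1}\sigma^2/|\phi_\lambda|^2\ge1/(4\kappa)$. So the coefficients of $\theta$ and $\tilde\theta$ differ by $\lesssim\delta$ in $\ell_1$. Row zero of the Yule–Walker equations gives the same bound for $\sigma^2$. ∎

### B.3 Proof of Theorem 1

Part (a) is Lemma 1. For (b), restrict $\mathbf W$ to the given component. It is similar to a symmetric matrix and its eigenvalues lie in $[-1,1]$. The component has pairs of nodes at every distance up to $2p$, so $\mathbf I,\mathbf W,\dots,\mathbf W^{2p}$ are linearly independent. Thus $\mathbf W$ has at least $2p+1$ distinct eigenvalues.

By (4), $P_0$ and $P_1$ vanish at all of these. They are therefore zero, and Lemma 2 gives $\tilde\theta=\theta$. ∎

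## Appendix C: Nonasymptotic bounds for equal weights

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

### C.1 Bounding the covariance

Write (1) as a VAR with matrices $\boldsymbol\Phi_k$. Put $\boldsymbol\Phi(z)=\sum_k\boldsymbol\Phi_kz^k$ and $\boldsymbol\Psi(z)=\sum_{l\ge0}\boldsymbol\Phi(z)^l$. Then
$$\boldsymbol\Gamma_h=\sigma^2\oint z^{-h}\,\boldsymbol\Psi(z)\boldsymbol\Psi(1/z)^\top.\tag{C.1}$$
Let $\varepsilon=(1-\rho)/8$, and let $\Theta^+$ be the set of complex vectors at $\ell_1$-distance less than $2\varepsilon$ from $\Theta$.

**Lemma 3.** *Under A.2 and A.3, $\|\boldsymbol\Phi(z)\|+\|\boldsymbol\Psi(z)\|\le\Lambda$ for $|z|=1$ and $\theta\in\Theta^+$. Here $\Lambda$ depends only on $\rho,\kappa,\Delta$ and the largest stage $s$.*

*Proof.* Let $\mathbf Q=\sum_k|\boldsymbol\Phi_k|$, with entrywise moduli. Its row sums are at most $\rho_1=\rho+2\varepsilon<1$. It suffices to bound $\sum_l\|\mathbf Q^l\|$.

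If $s>1$, then $\mathbf Q^l$ has row sums at most $\rho_1^l$ and, for $l\ge1$, column sums at most $\rho_1^l\kappa(sl)^\kappa$. Its norm is at most the geometric mean of these two bounds, which is summable.

If $s=1$, put $\rho_2=(1+\rho_1)/2$. Let $\mathbf P$ be the random walk that stays at $i$ with probability $Q_{ii}/\rho_2$ and otherwise moves to a uniform neighbour. It stays put at isolated nodes. Then $\mathbf Q\le\rho_2\mathbf P$ entrywise. The walk is reversible for the measure $\deg(i)/(1-Q_{ii}/\rho_2)$, taken to be one at isolated nodes. This measure lies between $1$ and $\Lambda$, so $\|\mathbf P^l\|\le\Lambda$ for all $l$. ∎

Hence (C.1) is holomorphic and bounded on $\Theta^+$. For real $\theta\in\Theta$, the spectral density has eigenvalues in $[1/\Lambda,\Lambda]$. So does the covariance matrix of any number of consecutive time-steps.

### C.2 The basic inequality

**Lemma 4.** *Let Assumptions 1 hold, and consider either estimator in (6). Let it have $q$ parameters, target $\theta_0$ and data $\boldsymbol x\in\mathbb R^{n_0}$ with true covariance $\boldsymbol\Sigma_0$. Suppose that*
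$$\|\boldsymbol\Sigma(\theta)-\boldsymbol\Sigma(\theta_0)\|_F^2\ge\tau\|\theta-\theta_0\|_1^2$$
*throughout its parameter space. Then, for $\eta\ge1$, with probability at least $1-e^{-\eta}$,*
$$\|\hat\theta-\theta_0\|_1\le\Lambda^q\tau^{-1}\big\{(n_0\eta)^{1/2}+\eta+\|\boldsymbol\Sigma_0-\boldsymbol\Sigma(\theta_0)\|_*\big\}.$$
*Here $\Lambda$ depends only on $\rho,\kappa,\Delta,s$ and a bound on the $\ell_1$-diameter of the parameter space.*

*Proof.* In this proof $\Theta$ denotes the estimator's parameter space, which is convex. Put $Y(\theta)=\operatorname{tr}\{(\boldsymbol x\boldsymbol x^\top-\boldsymbol\Sigma_0)\boldsymbol\Sigma(\theta)\}$. Let $Y^*$ be the supremum of $|Y|$ over the complex $\varepsilon$-neighbourhood of $\Theta$.

Comparing the criterion at $\hat\theta$ and at $\theta_0$, and then applying Cauchy's estimate to $Y$ and $\boldsymbol\Sigma$, gives
$$\begin{aligned}\|\boldsymbol\Sigma(\hat\theta)-\boldsymbol\Sigma(\theta_0)\|_F^2&\le2\{Y(\hat\theta)-Y(\theta_0)\}+2\|\boldsymbol\Sigma_0-\boldsymbol\Sigma(\theta_0)\|_*\|\boldsymbol\Sigma(\hat\theta)-\boldsymbol\Sigma(\theta_0)\|\\&\le\Lambda\|\hat\theta-\theta_0\|_1\{Y^*+\|\boldsymbol\Sigma_0-\boldsymbol\Sigma(\theta_0)\|_*\}.\end{aligned}$$

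It remains to bound $Y^*$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that a centred quadratic form in independent sub-Gaussian variables, with matrix $\mathbf A$, has $L^\eta$-norm at most $\Lambda(\eta^{1/2}\|\mathbf A\|_F+\eta\|\mathbf A\|)$. This extends to infinitely many variables by truncation.

For $\theta\in\Theta^+$, the real and imaginary parts of $Y(\theta)$ are such forms in the innovations. By Lemma 3, their matrices have rank at most $n_0$ and norm at most $\Lambda$. So $\|Y(\theta)\|_{L^\eta}\le\Lambda\{(n_0\eta)^{1/2}+\eta\}$.

A complex $\ell_1$-ball is invariant under multiplication by $e^{\imath\omega}$ about its centre. So a holomorphic function at the centre equals its average over the ball. Hence $Y^*$ is at most $\int_{\Theta^+}|Y|$ divided by the volume of a ball of radius $\varepsilon$. The volume of $\Theta^+$ is at most $\Lambda^q$ times that volume. Minkowski's inequality gives $\|Y^*\|_{L^\eta}\le\Lambda^q\{(n_0\eta)^{1/2}+\eta\}$, and Markov's inequality finishes the proof. ∎

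### C.3 Proof of Theorem 2

Write $p=p_c$, and now let $\lesssim$ depend on $\Delta$ too. If $d_c\le\Delta^{2p}$ or $\eta>d_c$, the bound holds because $\Theta_p$ is bounded. Otherwise every node of $K_c$ has nodes at all distances up to $2p$ in the induced subgraph.

Let $\mathbf V$ be the diagonal matrix of the degrees in $\mathcal G$ of the nodes of $K_c$, and let $\mathbf W_c$ be the restricted weights matrix. The matrix $\mathbf S=\mathbf V^{1/2}\mathbf W_c\mathbf V^{-1/2}$ is symmetric with norm at most one. Its entries are at least $1/\Delta$ on edges and zero elsewhere.

*Polynomials in $\mathbf S$.* Factor a non-zero polynomial of degree at most $2p$ as $P=\xi UV$. Here $\xi$ is a scalar, $U$ is monic with roots of modulus at most two, and $V$ is a product of factors $1-\lambda/\zeta$ with $|\zeta|>2$. Then $\|P\|\le9^p|\xi|$, and $|V|\ge4^{-p}$ on $[-1,1]$.

Let $l=\deg U$. If $j$ is at distance $l$ from $i$ in the induced subgraph, then $[U(\mathbf S)]_{ji}=[\mathbf S^l]_{ji}\ge\Delta^{-2p}$. So every column of $P(\mathbf S)$ has norm at least $|\xi|4^{-p}\Delta^{-2p}$, and
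$$d_c\|P\|^2\lesssim\|P(\mathbf S)\|_F^2.\tag{C.2}$$

*Separation.* Let $v$ run through an orthonormal eigenbasis of $\mathbf S$. Then $\mathbf V^{1/2}v$ is a left eigenvector of $\mathbf W_c$ of norm at least one. Compare the covariances of the working model (3) at $\theta_c$ and at any $\tilde\theta\in\Theta_p$. By (B.1) and (4), for $h=0,1$,
$$\|P_h(\mathbf S)\|_F^2\lesssim\|g_h(\mathbf S)-\tilde g_h(\mathbf S)\|_F^2\le\|\mathbf V^{1/2}(\boldsymbol\Gamma_h-\tilde{\boldsymbol\Gamma}_h)\mathbf V^{1/2}\|_F^2\le\Delta^2\|\boldsymbol\Gamma_h-\tilde{\boldsymbol\Gamma}_h\|_F^2.$$
With (C.2) and Lemma 2, this gives the hypothesis of Lemma 4 with $\tau\gtrsim d_c$.

*The neglected interactions.* Let $\boldsymbol\Phi^\circ$ and $\boldsymbol\Psi^\circ$ belong to the model in which the interactions into $K_c$ are set to zero. In that model $\boldsymbol x$ has covariance $\boldsymbol\Sigma(\theta_c)$. The matrix
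$$\boldsymbol\Psi-\boldsymbol\Psi^\circ=\boldsymbol\Psi(\boldsymbol\Phi-\boldsymbol\Phi^\circ)\boldsymbol\Psi^\circ$$
has rank at most $\partial_c$ and norm at most $\Lambda$. So (C.1) gives $\|\boldsymbol\Sigma_0-\boldsymbol\Sigma(\theta_c)\|_*\le\Lambda\partial_c$.

Now apply Lemma 4 with $q=2p+1$ and $n_0=2d_c$. ∎

## Appendix D: Interactions and higher stages

The proof of Theorem 3 has three steps.

1. An isolated probe with adjustable weights identifies its channel.
2. Analytic continuation transfers this to a probe with random weights inside any network.
3. The contributions of many probes concentrate.

### D.1 An isolated probe

Take a probe for $(r,c,c')$, and write $H=H_{c'}$ and $\nu=\sigma^2/|a_{c'}|^2$. Set all weights to zero except
$$w_{j_1j_0}=x,\qquad w_{j_0j_1}=x',\qquad w_{j_2j_3}=w_{j_3j_2}=y,\qquad w_{j_2j_1}=w_{ij_1}=w,$$
which are small and positive. The weight $w_{ij_1}$ is absent for a channel $(1,c,c)$.

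The series $X_{j_1}$ has spectral density $\nu(1+x^2|H|^2)/|1-xx'H^2|^2$. The sum $X_{j_2}+X_{j_3}$ is $X_{j_1}$ passed through the filter $wH/(1-yH)$, plus a filter of $u_{j_2}+u_{j_3}$.

For a channel $(1,c,c)$, put $Y=X_{j_1}$ and $G=1$. For any other channel, put $Y=X_i/w$ and $G=b_{r,c,c'}/a_c$. Then $Y$ is $X_{j_1}$ passed through $G$, plus, in the second case, a filter of $u_i$. For $|h|\le1$, two time-steps determine
$$\operatorname{cov}(Y_{t+h},X_{j_2,t}+X_{j_3,t})=w\oint z^{-h}G\nu\,\frac{1+x^2|H|^2}{|1-xx'H^2|^2}\,\frac{\bar H}{1-y\bar H}.\tag{D.1}$$

Define $I_h(k,l)=\oint z^{-h}G\nu H^k\bar H^l$. For $e\in\{0,1\}$, the coefficient of $w\,x^{2e}(xx')^ky^l$ in (D.1) is
$$\sum_{k'=0}^kI_h\{2k'+e,\ 2(k-k')+l+e+1\}.$$
By induction on $k$, each $I_h(2k+e,l+e+1)$ is a fixed linear combination of these Taylor coefficients. In particular this holds for
$$I_h(k,l),\qquad|h|\le1,\quad k\ge0,\quad l\ge2.\tag{D.2}$$

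**Lemma 5.** *Let $\theta$ be simple.*

*(a) If $\tilde\theta\in\Theta$ has the same moments (D.2) as $\theta$ for every channel, then $\tilde\theta=\theta$.*

*(b) If the derivatives of all these moments at $\theta$ vanish in a real direction $v$, then $v=0$.*

*Proof.* Call a point $z$ of the circle *good* if $H(z)\ne0$, $H'(z)\ne0$, and $H$ takes the value $H(z)$ nowhere else on the circle. All but finitely many points are good. Define a bounded Borel function $\zeta$ on $\mathbb C$ by $\zeta\{H(z)\}=z$ for good $z$, and $\zeta=0$ elsewhere.

(a) Begin with a channel $(1,c,c)$. Since $I_0(2,2)>0$, the function $\tilde H$ is not identically zero. So both $H$ and $\tilde H$ have finitely many zeros.

A compactly supported complex measure on $\mathbb C$ is determined by its moments. Apply this to the images of $z^{-h}\bar H^2\nu$ under $H$ and of its counterpart under $\tilde H$, and then divide out the squared factor. For every bounded Borel function $F$ we obtain
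$$\oint z^{-h}F(H)\,\nu=\oint z^{-h}F(\tilde H)\,\tilde\nu,\qquad|h|\le1.\tag{D.3}$$
On the circle, $|z-\zeta|^2=1+|\zeta|^2-z\bar\zeta-z^{-1}\zeta$ involves only the powers of $z$ in (D.3). Hence
$$\oint|z-\zeta(\tilde H)|^2\,\tilde\nu=\oint|z-\zeta(H)|^2\,\nu=0.$$
Thus $\zeta\{\tilde H(z)\}=z$ almost everywhere. By the definition of $\zeta$, this means $\tilde H=H$.

Taking $F$ in (D.3) to be an arbitrary bounded function of $\zeta$ now gives $\tilde\nu=\nu$. The ratio $\tilde a_c/a_c$ has no zeros or poles in the closed unit disc, has constant modulus on the circle, and equals one at zero. So $\tilde a_c=a_c$, $\tilde\sigma^2=\sigma^2$ and $\tilde b_{1,c,c}=b_{1,c,c}$.

This holds for every $c$. For any other channel, the same moment argument gives $\oint(G-\tilde G)F(H)\nu=0$ for all bounded Borel $F$. Hence $\tilde G=G$, and the channel polynomials agree.

(b) Let a dot denote the derivative in direction $v$, and again begin with $(1,c,c)$. Writing $dF$ for the real differential, we have
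$$\oint z^{-h}\{F(H)\dot\nu+\nu\,dF(H)[\dot H]\}=0,\qquad|h|\le1,\tag{D.4}$$
whenever $F(\xi)/\bar\xi^2$ is a polynomial in $\xi$ and $\bar\xi$. By polynomial approximation in $C^1$, (D.4) holds for every smooth $F$ with compact support in $\mathbb C\setminus\{0\}$.

Let $e^{\imath\omega_0}$ be good. The map $\omega\mapsto H(e^{\imath\omega})$ sends a small complex disc $U$ about $\omega_0$ biholomorphically onto a set avoiding zero. If $U$ is small enough, the only points of the circle sent into that set are the $e^{\imath\omega}$ with $\omega\in U\cap\mathbb R$. So we may choose $F\{H(e^{\imath\omega})\}=\chi(\omega)$ for any $\chi\in C_c^\infty(U)$.

Write $\dot H/\partial_\omega H=\xi_1+\imath\xi_2$. Let $\partial_1$ and $\partial_2$ be the derivatives in the real and imaginary directions. Then (D.4) becomes
$$\int_{U\cap\mathbb R}e^{-\imath h\omega}\{\chi\dot\nu+\nu\xi_1\partial_1\chi+\nu\xi_2\partial_2\chi\}\,d\omega=0.$$
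On the real axis, $\chi$ and $\partial_2\chi$ can be prescribed independently. So $\xi_2=0$ and $e^{-\imath h\omega}\dot\nu=(e^{-\imath h\omega}\nu\xi_1)'$. Comparing $h=0$ with $h=1$ gives $\xi_1=0$, and then $\dot\nu=0$.

By analyticity, $\dot H$ and $\dot\nu$ vanish on the whole circle. Thus $\dot a_c/a_c$ has constant real part there, equal to half the derivative of $\log\sigma^2$. It is holomorphic in the disc and vanishes at zero, so it is identically zero. The derivatives of $a_c$, $\sigma^2$ and $b_{1,c,c}$ therefore vanish.

For any other channel we are left with $\oint\dot GF(H)\nu=0$ for all bounded Borel $F$. Hence $\dot G=0$, and $v=0$. ∎

### D.2 A probe inside a network

Let $\mathcal P$ be the compact set of triples $(\theta,\tilde\theta,v)$ with $\theta\in\Theta_0$, $\tilde\theta\in\Theta$, $\|v\|_1=1$ and $\tilde\theta-\theta=\|\tilde\theta-\theta\|_1v$. For a probe $\pi$, let $\boldsymbol\Sigma_\pi$ be the covariance of two consecutive time-steps on its nodes. Put
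$$\mathbf J_\pi=\int_0^1\partial_v\boldsymbol\Sigma_\pi\{\theta+t(\tilde\theta-\theta)\}\,dt,\quad\text{so that}\quad\boldsymbol\Sigma_\pi(\tilde\theta)-\boldsymbol\Sigma_\pi(\theta)=\|\tilde\theta-\theta\|_1\mathbf J_\pi.\tag{D.5}$$

For $\theta\in\Theta^+$ and complex multipliers with $|m_{ij}|<1+\varepsilon$, the absolute row sums of $\boldsymbol\Phi(z)$ are at most $\rho_3=\rho+3\varepsilon<1$. So each entry of $\boldsymbol\Phi(z)^l\{\boldsymbol\Phi(1/z)^{l'}\}^\top$ is at most $\rho_3^{l+l'}$ in modulus. Thus (C.1) also makes sense on infinite networks.

Together with Cauchy's estimate, this gives three properties. They hold uniformly over all networks of degree at most $\Delta$ and all multipliers in $[0,1]$.

- $\mathbf J_\pi$ is bounded and Lipschitz on $\mathcal P$.
- $\mathbf J_\pi$ is holomorphic in each multiplier on a disc containing $[0,1]$.
- Keeping only the terms with $l,l'\le L$ changes $\mathbf J_\pi$ by at most $\Lambda\rho_3^L$. The truncation depends only on the network, labels and multipliers within distance $s(L+2)$ of $\pi$.

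**Lemma 6.** *There is $\tau_0>0$ such that $\sum_\pi E\|\mathbf J_\pi\|_F^2\ge4\tau_0$ at every point of $\mathcal P$, for every choice of one probe per channel in a labelled network of degree at most $\Delta$. The expectation is over the multipliers.*

*Proof.* Suppose that the sum tends to zero along a sequence. We use the local compactness of bounded-degree graphs, as in Benjamini and Schramm (2001). Along a subsequence, the points of $\mathcal P$ converge. Along a further subsequence, for each channel and each radius, the labelled neighbourhood of the probe is eventually constant up to isomorphism. This gives one limit network for each channel. By the truncation bound, $E\|\mathbf J_\pi\|_F^2=0$ in each of them, at the limit point $(\theta,\tilde\theta,v)$.

The matrix $\mathbf J_\pi$ is continuous in the multipliers for the product topology. So it vanishes whenever all multipliers lie in the support of their law. This support has an accumulation point. By the identity theorem, applied one coordinate at a time, $\mathbf J_\pi$ still vanishes when finitely many multipliers are moved anywhere in $[0,1]$. By continuity it vanishes for all multipliers in $[0,1]$.

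In particular it vanishes for the weights of Section D.1. If $\tilde\theta\ne\theta$, this contradicts Lemma 5(a). If $\tilde\theta=\theta$, it contradicts Lemma 5(b), because $v\ne0$. ∎

### D.3 Proof of Theorem 3

Let $V=n^{-1}\sum_\pi\|\mathbf J_\pi\|_F^2$, summed over all $n$ probes of every channel. Lemma 6 gives $EV\ge4\tau_0$ on $\mathcal P$.

Choose $L$ so that the truncated version $V_L$ satisfies $|V-V_L|\le\tau_0/2$. Choose a finite subset of $\mathcal P$ such that $V$ changes by at most $\tau_0$ between any point and its nearest point in the subset. Neither choice depends on $n$ or on the network.

The probes of each channel are disjoint and the degrees are bounded. So $V_L$ depends on at most $\Lambda n$ multipliers, and changing one of them changes it by at most $\Lambda/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(V_L<EV_L-\tau_0)\le e^{-n/\Lambda}$$
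at each point of $\mathcal P$. By a union bound over the finite subset, $V\ge\tau_0$ on all of $\mathcal P$ with probability at least $1-\Lambda e^{-n/\Lambda}$.

Each entry of $\boldsymbol\Sigma$ occurs in at most one $\boldsymbol\Sigma_\pi$ per channel. So (D.5) gives part (a).

For part (b), apply Lemma 4 with $\tau=n/\Lambda$, $n_0\le\Lambda n$ and $\boldsymbol\Sigma_0=\boldsymbol\Sigma(\theta)$. This proves the bound for $\eta\le n$. For $\eta>n$ it holds because $\Theta$ is bounded. ∎

## Appendix E: Lower bounds

In parts (b) and (c) of Theorem 4, $\mathbf W$ is symmetric, so $\boldsymbol\Gamma_h=g_h(\mathbf W)$. The covariance of consecutive time-steps then has eigenvalues between $1/(4\kappa)$ and $\kappa/(1-\rho)^2$.

*Proof of Theorem 4(a).* The process $(-1)^t\boldsymbol X_t$ satisfies (1) with the odd-lag coefficients negated. Its innovations have the same law as before, and its lag-zero covariance is $\boldsymbol\Gamma_0$. ∎

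*Proof of Theorem 4(b).* We change the last reflection coefficient of the Levinson–Durbin recursion, for all $\lambda$ at once. Put $\phi_\lambda^*(z)=z^p\phi_\lambda(1/z)$ and
$$\tilde\phi_\lambda=\frac{\phi_\lambda+t\phi_\lambda^*}{1-t\alpha_p},\qquad\tilde\sigma^2=\frac{\sigma^2(1-t^2)}{(1-t\alpha_p)^2}.$$
The polynomial $\tilde\phi_\lambda$ is affine in $\lambda$, and its constant term is one because $\beta_p=0$. So it defines a point of $\Theta_p$ for small $t$. Its coefficient of $z^p$ is $(t-\alpha_p)/(1-t\alpha_p)$, which is strictly increasing in $t$.

Identify polynomials with their coefficient vectors, and let $\mathbf G=(g_{|h-k|})_{h,k=0}^p$. Then $\mathbf G\phi_\lambda=\sigma^2e_0$ and $\mathbf G\phi_\lambda^*=\sigma^2e_p$. Subtracting $\sigma^2t/(1-t\alpha_p)$ from $g_p$ gives a Toeplitz matrix $\tilde{\mathbf G}$ with $\tilde{\mathbf G}\tilde\phi_\lambda=\tilde\sigma^2e_0$.

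By (B.1), these Yule–Walker equations have a unique solution. Hence $\tilde g_h=g_h$ for $h<p$. ∎

For (c) and (d) we use the two-point method; see Tsybakov (2009, Chapter 2). Suppose two parameters are $2\delta$ apart and their laws have Kullback–Leibler divergence at most $1/2$. Then every estimator errs by at least $\delta$, with probability at least $1/4$, at one of them. For centred Gaussian laws whose covariances have eigenvalues in a fixed compact subset of $(0,\infty)$, the divergence is at most $\Lambda\|\boldsymbol\Sigma-\tilde{\boldsymbol\Sigma}\|_F^2$.

*Proof of Theorem 4(c).* Let $H=b/a$ and $\nu=\sigma^2/|a|^2$. By (2), $|H|\le\rho$ on the circle. Hence
$$g_h(\lambda)=\sum_{l\ge0}A_{h,l}\lambda^l,\qquad A_{h,l}=\oint z^{-h}\nu\sum_{k=0}^lH^k\bar H^{l-k}\in\mathbb R.$$
Let $0<\delta\le\epsilon$ and $L=\lfloor(p-1)/T\rfloor$. Starting from the centre of the ball, add to $(\beta_1,\dots,\beta_p)$ a vector $v$ with $\|v\|_1=\delta$.

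The numbers $A_{h,l}$ with $0\le h<T$ and $1\le l\le L$ define a continuous map from this $(p-1)$-sphere to $\mathbb R^{TL}$, and $TL\le p-1$. By the Borsuk–Ulam theorem, the map takes the same value at some pair $\pm v$. The $A_{h,0}$ do not depend on $v$.

The two transfer functions differ by at most $2\delta/(1-\rho)$ on the circle. Since $L+1\ge p/T$, for $h<T$ we get
$$\|g_h-\tilde g_h\|\le\Lambda\delta\sum_{l>L}l(l+1)\rho^{l-1}\le\Lambda\delta\rho^{p/(2T)}.$$
The divergence is therefore at most $\Lambda dT^2\delta^2\rho^{p/T}$. Take the largest $\delta\le\epsilon$ for which this is at most $1/2$. ∎

*Proof of Theorem 4(d).* Move one coefficient of the channel by $\pm\delta$ from the centre of the ball. The two matrices $\boldsymbol\Phi(z)$ differ by at most $2\delta\sqrt{n'}$ in Frobenius norm. Lemma 3, the identity $\boldsymbol\Psi-\tilde{\boldsymbol\Psi}=\boldsymbol\Psi(\boldsymbol\Phi-\tilde{\boldsymbol\Phi})\tilde{\boldsymbol\Psi}$ and (C.1) bound the divergence by $\Lambda n'\delta^2$. Choose $\delta$ as before. ∎

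*Proof of Corollary 1.* For the upper bound, integrate the tail bound of Theorem 2 with $\partial_c=0$. For the lower bound, Proposition 1(a) supplies a ball of $R_0$-separated points in $\Theta_p$, with radius $1/(\Lambda p^2)$ and with $\sigma^2=1$ at its centre. Apply Theorem 4(c) to this ball with $T=2$. ∎
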